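\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{asmp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title{Recursive Estimation of Dense Networks From Binary-Valued Observations:\\ Optimal Rates and a Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast the weighted adjacency matrix $A$ of a network of $n$ agents can be estimated from $k$ steps of one binary-valued trajectory. For a fixed network with Gaussian disturbances, Xing, He, Fang, and Johansson obtained almost sure rates $o(k^{-\delta})$ with $\delta<1/2$. We obtain optimal rates in $n$ and $k$ jointly, for networks that may be dense, signed, and directed. A recursive algorithm with no tuning parameters and $O(n^2)$ cost per step is shown to be strongly consistent and asymptotically efficient for every network. Under an explicit bound on the spectral norm of $A$, and provided that no agent is nearly constant, its mean square error matches the Cram\'er--Rao bound as soon as $k/n$ is large, uniformly in $n$. The minimax error per row is then of order $n/k$. If the spectral norm may exceed $\sqrt{2\pi}$, the minimax error is instead of order $1/\log(k/n)$, until $k$ is exponential in $n$. The threshold $\sqrt{2\pi}$ is exact for networks whose columns have small Euclidean norm, and is correct within a factor of two in general.
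\end{abstract}

\section{Introduction}

In many networks an agent reveals only which of two actions it takes, and its neighbors react to that action. Xing, He, Fang, and Johansson \cite{xing19,xing23} showed that the influence weights in such a network can be recovered online. Their main results \cite[Theorems 5 and 6]{xing19} state that a stochastic approximation (SA) algorithm is strongly consistent and that, for each $\delta<1/2$, a suitable step size gives the almost sure rate $o(k^{-\delta})$.

These statements concern a fixed network, and they do not say how long a large network must be observed. The proof passes through the stationary distribution and the mixing rate of a Markov chain on $2^n$ states. Crude bounds on these quantities degenerate exponentially in $n$.

We show that this degeneration does occur above a critical interaction strength, where no estimator has a convergence rate that is polynomial in $n$ and $1/k$. Under an explicit condition of weaker interaction it does not occur, and a first-order recursive algorithm is efficient once the number $nk$ of observed bits is large compared with the number $n^2$ of weights.

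\subsection{Motivating Examples}

\subsubsection*{Example 1 (Dense Threshold Networks)}
A standard model of neural or regulatory interaction connects every pair of nodes, with independent weights $a_{ij}=\pm b/\sqrt n$ of equally likely signs. The input to a node is typically of order one because of cancellations, but the absolute row sums equal $b\sqrt n$. An analysis based on the largest possible input therefore gives a sample size that is superpolynomial in $n$.

\subsubsection*{Example 2 (Binary Choices in a Large Population)}
In models of social interaction \cite{blume}, each member of a group of size $q$ may respond to the average choice of the group, so that $a_{ij}=b/q$. When $|b|$ is large, the group polarizes or oscillates. An outsider who listens closely to this group then almost never reacts to anyone else, and the outsider's other links become hard to see.

\subsection{Related Work}

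For binary-valued regression in a fixed dimension, the optimal asymptotics are known. Ke et al.\ \cite{ke} obtained the almost sure rate $O(\sqrt{\log\log k/k})$, and Zhang and Guo \cite{zhang} obtained asymptotic efficiency given a prior parameter set. Li, Shao, Zhang, and Zhao \cite{li} recently obtained both without such a set. They assume excitation on every window of a fixed length, which fails here because a state can repeat arbitrarily many times. Applied node by node, their matrix-gain algorithm costs $O(n^3)$ per step. None of these results is uniform in the network size.

Finite-sample bounds for Bernoulli autoregressions were given by Hall, Raskutti, and Willett \cite{hall}, with constants exponential in the product of the largest in-degree and the largest weight. The bounds of Gaitonde and Mossel \cite{gm} for learning Ising models from dynamics are exponential in the largest absolute row sum. Unbounded row sums are treated in \cite{gm,ck,dky} for independent samples from an Ising model. In particular, the idea of replacing a bound on row sums by a bound on the covariance matrix appears in \cite{gm}. Spectral conditions that give functional inequalities for Ising measures were found in \cite{bb,ekz}. Those arguments use the explicit form of the Gibbs measure, whereas the chain studied here is in general not reversible and has no explicit stationary distribution.

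Several of our tools are established. The passage from a gradient bound to a Poincar\'e inequality follows Bakry and \'Emery \cite{bgl}. Averaging of SA iterates is due to Ruppert and Polyak \cite{pj}, was analyzed nonasymptotically in \cite{bm}, and was suggested for the present model in \cite{xing19}. We combine it with growing batches \cite{gww}, skipped observations \cite{bresler}, and expanding bounds on the iterates \cite{chen}. That strongly coupled groups can hide edges, and that phase transitions can obstruct particular learning algorithms, is known for Ising models \cite{sw,bento}.

\subsection{Contributions}

1. We strengthen the convergence rate theorem of \cite{xing19}, under the same disturbance assumption and for a modified algorithm. For every network the algorithm has the rate $O(\sqrt{\log\log k/k})$ and is asymptotically efficient (Theorem \ref{thm:as}). Under a spectral condition, the ratio of its root mean square error to the Cram\'er--Rao value is $1+O((n/k)^{1/6})$, with a constant independent of $n$ (Theorem \ref{thm:rate}).

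2. We determine the minimax rate on both sides of a spectral threshold, up to constant factors. It changes from $n/k$ to $1/\log(k/n)$ (Theorem \ref{thm:minimax}).

3. We prove that the transition operator contracts a discrete gradient under the spectral condition (Theorem \ref{thm:stab}). This is what removes the dependence on $n$, and it requires no symmetry, sparsity, or randomness of $A$.

\subsection{Outline}

Section \ref{sec:problem} states the problem. Section \ref{sec:model} gives quantitative forms of stability and identifiability. Section \ref{sec:est} contains the algorithm and the main theorems, and Section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|X\|_{L^p}=(E\|X\|^p)^{1/p}$. The $i$-th row of $A$ is $A_i$, and $\one$ is the all-one vector. The standard Gaussian density and distribution function are $\phi$ and $\Phi$. Logarithms are natural. The letter $C$ denotes positive constants that may change from line to line.

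\section{Problem Formulation}\label{sec:problem}

\subsection{Problem}

Let $n\ge2$. The states $S_k\in\{0,1\}^n$ evolve as in \cite{xing19}:
\begin{equation}\label{eq:model}
S_{k+1,i}=\mathbb I_{[A_iS_k+D_{k,i}\ge c_i]},\qquad 1\le i\le n,\quad k\ge0 .
\end{equation}
The matrix $A\in\mathbb R^{n\times n}$ and the vector $c\in\mathbb R^n$ are unknown. The following assumption is in force throughout.

\begin{asmp}
The vectors $D_k$ are independent, have distribution $\mathcal N(0,I)$, and are independent of $S_0$.
\end{asmp}

Put $\theta^{(i)}=(A_i\ c_i)^T$, and let $\theta$ stack these vectors. Write $y(s)=As-c$ and $\chi(s)=(s^T,-1)^T$. The transition operator is $Pf(s)=E\{f(S_1)\mid S_0=s\}$. All transition probabilities are positive, so there is a unique stationary distribution $\pi$, and it is positive. We write $(S,S')$ for two consecutive states of the stationary chain, and $\mu=ES$.

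The Fisher information per transition is $\mathcal I=\operatorname{diag}(\mathcal I_1,\dots,\mathcal I_n)$, where
\[
\mathcal I_i=E\{\iota(y_i(S))\chi(S)\chi(S)^T\},\qquad \iota(y)=\frac{\phi(y)^2}{\Phi(y)\Phi(-y)} .
\]
The asymptotic Cram\'er--Rao bound for $E\|\hat A-A\|_F^2$ is thus $V/k$, with $V=\sum_{i=1}^n\sum_{j=1}^n(\mathcal I_i^{-1})_{jj}$.

\begin{defn}
For $0<\eta\le\beta$ and $0<\varepsilon\le1/2$, the class $\mathcal C_n=\mathcal C_n(\beta,\eta,\varepsilon)$ consists of the networks $(A,c)$ such that $\|A\|\le\beta$, every column of $A$ has norm at most $\eta$, and $\varepsilon\le\mu_i\le1-\varepsilon$ for all $i$.
\end{defn}

The column condition is vacuous when $\eta=\beta$. Some condition on $\mu$ is needed, since the observations carry vanishing information on $A_i$ as $|c_i|\to\infty$. If $c=A\one/2$, the dynamics are invariant under $s\mapsto\one-s$, and so $\mu=\one/2$.

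Fix any initial state. The minimax error per row is
\[
\mathcal R_{n,k}=\inf_{\hat A}\ \sup_{(A,c)\in\mathcal C_n}\ \frac1nE\|\hat A-A\|_F^2 ,
\]
where $\hat A$ ranges over all estimators based on $S_0,\dots,S_k$, recursive or not. The estimator $\hat A=0$ has error at most $\beta^2$. The problem is to find the order of $\mathcal R_{n,k}$ and to attain it recursively. No constant below depends on the initial state.

\subsection{Motivating Examples Revisited}

Take $c=A\one/2$. In Example 1 the columns have norm $b$, and $\|A\|\to2b$ in probability \cite{ybk}. So the network lies in $\mathcal C_n(\beta,b,1/2)$ with probability tending to one, for any $\beta>2b$. In Example 2 the block of the group has spectral norm $|b|$ and column norms $|b|/\sqrt q$. The mean-field map of its average state has slope $b/\sqrt{2\pi}$ at the symmetric fixed point, which is the origin of the threshold $\sqrt{2\pi}$.

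\section{Model Analysis}\label{sec:model}

\subsection{Stability of Observation Sequences}

Let $s^j$ be the state $s$ with its $j$-th bit flipped, and put $\Gamma f(s)=\sum_j(f(s^j)-f(s))^2$. Define
\begin{equation}\label{eq:kappa}
w=\Big(\frac{e^{\eta^2}-1-\eta^2}{\eta^2}\Big)^{1/2},\qquad
\kappa=\kappa(\beta,\eta)=\frac\beta2\min\Big\{\sqrt{1+w^2},\ \sqrt{2/\pi}+w\Big\}.
\end{equation}

\begin{thm}[Stability]\label{thm:stab}
Suppose that $\|A\|\le\beta$ and that the columns of $A$ have norm at most $\eta$. Then, for every $c$ and every $f:\{0,1\}^n\to\mathbb R$, pointwise,
\[
\Gamma(Pf)\le\kappa^2P(\Gamma f),\qquad \Gamma(Pf)\le\beta^2(1+w^2)\big(P(f^2)-(Pf)^2\big).
\]
\end{thm}

\begin{proof}
See Appendix \ref{app:stab}.
\end{proof}

\begin{rmk}\label{rmk:kappa}
Each of the following conditions implies $\kappa<1$:
\begin{itemize}
\item[a)] $\beta<\sqrt{\log5}\approx1.269$;
\item[b)] $\beta<\sqrt{2\pi}\approx2.507$ and $\eta\le\min\{1,\,2/\beta-\sqrt{2/\pi}\}$.
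\end{itemize}
For a), the function $(e^x-1)/x$ is increasing, so $\kappa^2\le(e^{\beta^2}-1)/4$. For b), note that $w<\eta$ when $\eta\le1$. Also $\kappa(2b,b)^2\le e^{b^2}-1$, so Example 1 is covered when $b<\sqrt{\log2}$.
\end{rmk}

\subsection{Identifiability}

A convergence rate requires a quantitative form of identifiability. The next definition collects all that we need in one number. For $m\in[0,1]^n$ let $x_m(s)=((s-m)^T,1)^T$.

\begin{defn}
A network is $K$-regular, $K\ge2$, if for all $t\ge0$, all $f$, $s$, $v$, and all $i$:
\begin{itemize}
\item[R1)] $\|P^tf-\pi f\|_{L^2(\pi)}\le Ke^{-t/K}\|f\|_{L^2(\pi)}$ and $\|P^t(s,\cdot)-\pi\|_{\rm TV}\le Kne^{-t/K}$;
\item[R2)] $\|v^T(S-\mu)\|_{L^4}\le K\|v\|$;
\item[R3)] $\|A_i\|\le K$ and $|A_i\mu-c_i|\le K$;
\item[R4)] $E\{\Phi(-|y_i(S)|)\,x_\mu(S)x_\mu(S)^T\}\succeq K^{-1}I$.
\end{itemize}
\end{defn}

\begin{thm}[Quantitative identifiability]\label{thm:reg}
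Every network is $K$-regular for some $K$. If $\kappa<1$, then all networks in $\mathcal C_n(\beta,\eta,\varepsilon)$ are $K$-regular with one $K$ that depends only on $\beta,\eta,\varepsilon$.
\end{thm}

\begin{proof}
See Appendix \ref{app:reg}.
\end{proof}

\section{Network Estimation}\label{sec:est}

\subsection{An Objective Function and Its Concavity}

Let $\lambda=\phi/\Phi$. The score of a bit $r\in\{0,1\}$ at input $z$, and its mean when $\PP\{r=1\}=\Phi(y)$, are
\[
\psi(z,r)=(2r-1)\lambda((2r-1)z),\qquad \bar\psi(z,y)=\Phi(y)\lambda(z)-\Phi(-y)\lambda(-z).
\]

\begin{lem}\label{lem:psi}
The function $\psi$ is $1$-Lipschitz in $z$, and $|\psi(z,r)|\le1+|z|$. Moreover $\bar\psi(y,y)=0$ and $-\partial_z\bar\psi(y,y)=\iota(y)$. There are absolute constants $g,C>0$ such that, for all $z$ and $y$,
\[
g\,\Phi(-|y|)\le-\partial_z\bar\psi(z,y)\le1,\qquad |\partial_z^2\bar\psi(z,y)|\le C .
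\]
\end{lem}

\begin{proof}
Put $G=-\lambda'=\lambda(z+\lambda)$, the function studied in \cite[Lemma 3]{xing19}. For a standard Gaussian $D$ we have $z+\lambda(z)=E\{z-D\mid D\le z\}$ and $1-G(z)=\Var(D\mid D\le z)$. Hence $0<G<1$. The Mills expansion $\lambda(z)=-z-1/z+O(|z|^{-3})$ gives $G(z)=1+O(z^{-2})$ as $z\to-\infty$. So $g:=\inf_{z\le0}G(z)>0$. The derivative $G'=\lambda(1-G)-G(z+\lambda)$ tends to zero at $\pm\infty$ and is therefore bounded. All claims now follow from $\lambda(0)<1$ and $-\partial_z\bar\psi=\Phi(y)G(z)+\Phi(-y)G(-z)$.
\end{proof}

We use the likelihood of \cite{xing19} in centered coordinates. For a center $m$ and a node $i$, let
\[
\ell(\vartheta)=E\log\Phi\big((2S_i'-1)\vartheta^Tx_m(S)\big),\qquad \vartheta^*=(A_i,\ A_im-c_i)^T,\qquad J=-\nabla^2\ell(\vartheta^*).
\]
Note that $\vartheta^{*T}x_m(s)=y_i(s)$.

\begin{thm}[Strong concavity]\label{thm:conc}
Suppose that the network is $K$-regular, and put $d=\|m-\mu\|$. There is an absolute constant $C_0$ such that, with $M=C_0(K+d)^{C_0}$, for all $\vartheta,e\in\mathbb R^{n+1}$,
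\[
M^{-1}I\preceq-\nabla^2\ell(\vartheta)\preceq MI,\qquad \|\nabla\ell(\vartheta^*+e)+Je\|\le M\|e\|^2 .
\]
In addition, $\|\vartheta^*\|\le M$ and $\|e^Tx_m(S)\|_{L^4}\le M\|e\|$.
\end{thm}

\begin{proof}
We have $x_m=\left(\begin{smallmatrix}I&\mu-m\\0&1\end{smallmatrix}\right)x_\mu$, and this matrix and its inverse have norm at most $1+d$. The last two claims follow from R2 and R3. With $x=x_m(S)$ we have $\nabla\ell(\vartheta)=E\{\bar\psi(\vartheta^Tx,y_i(S))x\}$, so Lemma \ref{lem:psi}, R2, and R4 give the Hessian bounds. By Taylor's formula, the remainder in a unit direction $u$ is at most $CE\{|u^Tx|(e^Tx)^2\}$, and H\"older's inequality finishes the proof.
\end{proof}

\subsection{Network Estimation Algorithm}

Time is divided into stages $t=0,1,2,\dots$. Put $b_0=n$ and $b_t=nt$ for $t\ge1$. Stage $t$ skips $\lceil\sqrt{b_t}\rceil$ transitions and then uses the next $b_t$ transitions $(S_l,S_{l+1})$, whose indices $l$ form the set $\mathcal B_t$. Stage $T$ therefore ends at time $k_T=\sum_{t=0}^T(b_t+\lceil\sqrt{b_t}\rceil)$.

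Stage $0$ computes the center $m=n^{-1}\sum_{l\in\mathcal B_0}S_l$, which then stays fixed. For each node $i$, start from $\vartheta_1=0$ and set, for $t\ge1$,
\begin{equation}\label{eq:alg}
\begin{aligned}
H_t(\vartheta)&=\frac1{b_t}\sum_{l\in\mathcal B_t}\psi\big(\vartheta^Tx_m(S_l),S_{l+1,i}\big)x_m(S_l),\\
\vartheta_{t+1}&=\Pi_t\big(\vartheta_t+t^{-1/3}H_t(\vartheta_t)\big),\qquad
\bar\vartheta_T=\frac1{W_T}\sum_{t=1}^Tt\,\vartheta_t .
\end{aligned}
\end{equation}
Here $\Pi_t$ is the projection onto the centered ball of radius $t$, and $W_T=T(T+1)/2$. For $k_T\le k<k_{T+1}$ with $T\ge1$, write $\bar\vartheta_T=(u^T,u_0)^T$ with $u\in\mathbb R^n$. The $i$-th row of $\hat A_k$ is $u^T$, and $\hat c_{k,i}=u^Tm-u_0$. Before time $k_1\le4n$ the estimates are zero. Let $\hat\theta_k$ be the corresponding parameter vector.

\begin{rmk}
The sums in \eqref{eq:alg} are accumulated as data arrive. The whole network thus requires $O(n^2)$ memory and $O(n^2)$ operations per observation, as in \cite{xing19}. The algorithm uses no bound on the parameters and no knowledge of $\beta$, $\eta$, $\varepsilon$, or $K$. Centering matters because $E\{\chi(S)\chi(S)^T\}$ has an eigenvalue of order $n$ on $\mathcal C_n$.
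\end{rmk}

\subsection{Asymptotic Properties}

The first result places no restriction on the network.

\begin{thm}[Strong consistency and efficiency]\label{thm:as}
For every $(A,c)$, Algorithm \eqref{eq:alg} satisfies
\[
\|\hat\theta_k-\theta\|=O\big(\sqrt{\log\log k/k}\big)\quad\text{a.s.},\qquad \sqrt k\,(\hat\theta_k-\theta)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).
\]
\end{thm}

The second says when this limiting behavior sets in.

\begin{thm}[Convergence rate]\label{thm:rate}
For every $K$ there is a constant $C$, independent of $n$, such that for every $K$-regular network and all $k\ge n$,
\begin{equation}\label{eq:eff}
\bigg|\Big(\frac{E\|\hat A_k-A\|_F^2}{V/k}\Big)^{1/2}-1\bigg|\le C\Big(\frac nk\Big)^{1/6}.
\end{equation}
Moreover, $C^{-1}n^2\le V\le Cn^2$ and $E\|\hat c_k-c-(\hat A_k-A)\mu\|^2\le Cn^2/k$. In particular, if $\kappa<1$, these bounds hold on $\mathcal C_n(\beta,\eta,\varepsilon)$ with $C$ depending only on $\beta,\eta,\varepsilon$.
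\end{thm}

\begin{proof}[Proof of Theorems \ref{thm:as} and \ref{thm:rate}]
See Appendix \ref{app:alg}.
\end{proof}

\begin{rmk}
Theorem \ref{thm:as} gives, for model \eqref{eq:model}, the kind of guarantee that \cite{li} gives for uniformly exciting regressors. For fixed $n$, the covariance remainder in \cite{li} decays faster than the one in \eqref{eq:eff}. The gain in Theorem \ref{thm:rate} is uniformity: efficiency holds along every sequence with $k/n\to\infty$, with no logarithmic loss, even when all absolute row sums are of order $\sqrt n$.
\end{rmk}

\subsection{Minimax Rates}

\begin{thm}[Spectral threshold]\label{thm:minimax}
There is a constant $C$, depending only on $\beta,\eta,\varepsilon$, such that the following hold.

i) If $\kappa(\beta,\eta)<1$, then for all $k\ge n$,
\[
\frac{n}{Ck}\le\mathcal R_{n,k}\le\frac{Cn}{k}.
\]

ii) If $\beta>\sqrt{2\pi}$, then for $2n\le k\le e^{n/C}$,
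\[
\frac1{C\log(k/n)}\le\mathcal R_{n,k}\le\frac C{\log(k/n)} .
\]
The last upper bound holds for every $\beta$ and all $k\ge2n$.
\end{thm}

\begin{proof}
The upper bound in i) follows from Theorem \ref{thm:rate}. The lower bounds are proved in Appendix \ref{app:lower}, and the upper bound in ii) in Appendix \ref{app:upper}.
\end{proof}

\begin{rmk}
By Remark \ref{rmk:kappa}, the theorem determines the rate for every $\beta\ne\sqrt{2\pi}$ once $\eta$ is below a constant that depends only on $\beta$. With no condition on the columns, it determines the rate for $\beta<\sqrt{\log5}$ and for $\beta>\sqrt{2\pi}$. For large $n$, a small error $\delta$ per row requires of order $n/\delta$ observations in case i), and $ne^{\Theta(1/\delta)}$ observations in case ii). In case ii) no estimator satisfies a bound $Cn^pk^{-q}$ for fixed $p,q>0$.
\end{rmk}

\begin{rmk}
The upper bound in ii) is attained by a different recursion, which uses $\beta$, $\varepsilon$, and the horizon $k$, and projects onto a spectral-norm ball. We do not claim that Algorithm \eqref{eq:alg} attains it.
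\end{rmk}

\section{Conclusion}\label{sec:concl}

We found two regimes for estimating a dense network from binary-valued observations. In the first, a simple recursion reaches the Cram\'er--Rao bound once the number of steps is a large multiple of the number of agents. In the second, the best possible worst-case rate is logarithmic for an exponentially long time. For fixed $\eta$, we have not determined the rate when $\kappa\ge1$ and $\beta\le\sqrt{2\pi}$. The optimal exponent in \eqref{eq:eff} and the case of non-Gaussian disturbances also remain open.

\appendices

\section{Proof of Theorem \ref{thm:stab}}\label{app:stab}

Fix $s$ and put $y=y(s)$. Let $D\sim\mathcal N(0,I)$, and let $F(D)$ be the value of $f$ at the state $(\mathbb I_{[y_i+D_i\ge0]})_i$. Then $Pf(s)=EF$. Put $\sigma^2=\Var F$ and $z=E\{FD\}$.

Flipping bit $j$ adds to $y$ a vector $u_j$, which is the $j$-th column of $A$ up to sign. The matrix $U=(u_1\ \cdots\ u_n)$ has norm at most $\beta$. Shifting the Gaussian density gives
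\[
Pf(s^j)-Pf(s)=E\{F\,(e^{u_j^TD-\|u_j\|^2/2}-1)\}=u_j^Tz+E\{Fr_j\},
\]
where $r_j=e^{u_j^TD-\|u_j\|^2/2}-1-u_j^TD$. Each $r_j$ is orthogonal in $L^2$ to $1,D_1,\dots,D_n$. So in the last term we may replace $F$ by $F-EF-z^TD$, whose second moment is $\sigma^2-\|z\|^2$.

Let $Q=U^TU$. Then $E\{r_jr_l\}=e^{Q_{jl}}-1-Q_{jl}$, so the Gram matrix of the $r_j$ is $\sum_{p\ge2}Q^{\circ p}/p!$, where $\circ$ is the entrywise product. For positive semidefinite $X$ and $Y$, the Schur product theorem gives $X\circ(\|Y\|I-Y)\succeq0$, and hence $\|X\circ Y\|\le\|Y\|\max_jX_{jj}$. Therefore $\|Q^{\circ p}\|\le\beta^2\eta^{2p-2}$, and the Gram matrix has norm at most $\beta^2w^2$. It follows that
\begin{equation}\label{eq:key}
\sqrt{\Gamma(Pf)(s)}\le\beta\Big(\|z\|+w\sqrt{\sigma^2-\|z\|^2}\Big)\le\beta\min\big\{\sigma\sqrt{1+w^2},\ \|z\|+w\sigma\big\}.
\end{equation}
This proves the second inequality of the theorem.

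Let $\partial_jf$ be the change in $f$ when bit $j$ goes from $0$ to $1$, evaluated at the next state. It does not depend on $D_j$. The bits of the next state are independent and have variance at most $1/4$, so the Efron--Stein inequality gives $\sigma^2\le\frac14P(\Gamma f)(s)$. Also
\[
z_j=E\{D_j\mathbb I_{[D_j\ge-y_j]}\}\,E\partial_jf=\phi(y_j)E\partial_jf,
\]
so $\|z\|^2\le\frac1{2\pi}P(\Gamma f)(s)$. Substituting both bounds in \eqref{eq:key} proves the first inequality. \hfill$\Box$

\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}

For a fixed network, $P$ has positive entries, so $P^t$ converges geometrically. Since $\pi$ is positive and the vectors $x_\mu(s)$ span $\mathbb R^{n+1}$, the matrix in R4 is positive definite. Hence R1--R4 hold for large $K$.

Now let $(A,c)\in\mathcal C_n$ with $\kappa<1$. Constants depend only on $\beta,\eta,\varepsilon$.

\emph{R1.} By the law of total variance and the Efron--Stein inequality, $\Var_\pi f\le\frac14\pi(\Gamma f)+\Var_\pi(Pf)$. Iterating and using Theorem \ref{thm:stab}, we get
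\begin{equation}\label{eq:poincare}
\Var_\pi f\le C_P\,\pi(\Gamma f),\qquad C_P=\frac1{4(1-\kappa^2)} .
\end{equation}
For $t\ge1$, the two inequalities of Theorem \ref{thm:stab} give $\Gamma(P^tf)\le\beta^2(1+w^2)\kappa^{2t-2}P^t(f^2)$. With \eqref{eq:poincare}, this yields $\Var_\pi(P^tf)\le C\kappa^{2t}\pi(f^2)$. If $0\le f\le1$, it also shows that flipping one bit changes $P^tf$ by at most $C\kappa^t$. Hence $|P^tf(s)-\pi f|\le Cn\kappa^t$.

\emph{R2.} Let $f(s)=v^T(s-\mu)$ with $\|v\|=1$. Then $\Gamma f=1$ and $\Gamma(f^2)\le8f^2+2$. Applying \eqref{eq:poincare} to $f$ and $f^2$ gives $\pi(f^2)\le C_P$ and $\pi(f^4)\le9C_P^2+2C_P$.

\emph{R3.} Clearly $\|A_i\|\le\beta$. For an independent standard Gaussian $D$, the variable $y_i(S)+D$ takes each sign with probability at least $\varepsilon$. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:mean}
(A_i\mu-c_i)^2\le\varepsilon^{-1}\big(1+\Var(A_iS)\big).
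\end{equation}
The right side is bounded by R2. Inequality \eqref{eq:mean} itself holds on $\mathcal C_n$ for every $\beta$.

\emph{R4.} By R2 and R3, $Ey_j(S)^2\le C$. So $E\{\Phi(y_j(S))\Phi(-y_j(S))\}\ge a$ for all $j$ and some constant $a\in(0,1)$. Conditioning on the previous state gives $\Var(v^TS)\ge a\|v\|^2$. Thus, for a unit vector $u$, the variable $X=u^Tx_\mu(S)$ satisfies $EX^2\ge a$ and $EX^4\le C$. By the Cauchy--Schwarz and Markov inequalities, $E\{X^2\mathbb I_{[|y_i(S)|>L]}\}\le C/L$. Choose the constant $L$ so that this is at most $a/2$. Then $E\{\Phi(-|y_i(S)|)X^2\}\ge\Phi(-L)a/2$. \hfill$\Box$

\section{Proofs of Theorems \ref{thm:as} and \ref{thm:rate}}\label{app:alg}

We need two lemmas.

\begin{lem}\label{lem:sum}
Suppose that R1 holds and the chain is stationary. For $p\ge2$ there is a constant $C_p$ such that, for every vector function $h=(h_j)$ and $b\ge1$,
\[
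\Big\|\frac1b\sum_{l=0}^{b-1}h(S_l,S_{l+1})-Eh(S,S')\Big\|_{L^p}\le\frac{C_pK^2}{\sqrt b}\Big(\sum_j\|h_j(S,S')\|_{L^p}^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Since $\|X\|_{L^p}^2\le\sum_j\|X_j\|_{L^p}^2$, we may take $h$ scalar. The operator $f\mapsto P^tf-\pi f$ has norm at most $Ke^{-t/K}$ on $L^2(\pi)$ and at most $2$ on $L^\infty(\pi)$. By Riesz--Thorin interpolation, its norm on $L^p(\pi)$ is at most $2Ke^{-2t/(pK)}$.

Put $\bar h(s)=E\{h(S,S')\mid S=s\}$ and $u=\sum_{t\ge0}(P^t\bar h-\pi\bar h)$. Then $u-Pu=\bar h-\pi\bar h$ and $\|u\|_{L^p(\pi)}\le C_pK^2\|h\|_{L^p}$. The centered sum equals
\[
u(S_0)-u(S_b)+\sum_{l=0}^{b-1}\big[h(S_l,S_{l+1})-\bar h(S_l)+u(S_{l+1})-Pu(S_l)\big].
\]
The bracketed terms are martingale differences, so Burkholder's inequality gives the result.
\end{proof}

\begin{lem}\label{lem:four}
If $X$ and $Z$ are random vectors with $E\{Z\mid X\}=0$, then $\|X+Z\|_{L^4}^2\le\|X\|_{L^4}^2+4\|Z\|_{L^4}^2$.
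\end{lem}

\begin{proof}
Expand $(\|X\|^2+2X^TZ+\|Z\|^2)^2$. The term $4\|X\|^2X^TZ$ has mean zero, and the others sum to at most $\|X\|^4+8\|X\|^2\|Z\|^2+3\|Z\|^4$. Take expectations and apply the Cauchy--Schwarz inequality.
\end{proof}

Let the network be $K$-regular, which by Theorem \ref{thm:reg} covers both theorems. The proof has five steps.

\emph{Step 1 (Coupling).} Enlarge the probability space stage by stage. Let $\mathcal F_{t-1}$ contain all variables generated before stage $t$. By R1, the first state of batch $\mathcal B_t$ can be coupled with a state of conditional law $\pi$, so that they differ with conditional probability at most $\delta_t=Kne^{-\sqrt{b_t}/K}$. Run \eqref{eq:model} from the new state for $b_t$ steps with the same disturbances. This produces a stationary segment $(\tilde S_l)$ that is independent of $\mathcal F_{t-1}$, and that equals the observed segment with conditional probability at least $1-\delta_t$.

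For stage $0$, Lemma \ref{lem:sum} shows that $d=\|m-\mu\|$ satisfies
\[
\|d\|_{L^p}\le C_pK^2+\sqrt n\,\delta_0^{1/p},
\]
which is bounded in terms of $p$ and $K$ alone. From now on $M$ denotes a quantity $C_0(K+d)^{C_0}$, where the absolute constant $C_0$ may change from line to line. Thus $EM^2$ is bounded in terms of $K$ alone.

In the rest of this step and in Steps 2 and 3, we fix a node $i$ and condition on $\mathcal F_0$. Put $e_t=\vartheta_t-\vartheta^*$ and $\gamma_t=t^{-1/3}$. Let $\tilde H_t$ be $H_t$ computed from the stationary segment. Write
\begin{equation}\label{eq:decomp}
H_t(\vartheta_t)=\nabla\ell(\vartheta_t)+\xi_t+\zeta_t+\Delta_t,
\end{equation}
where
\[
\xi_t=\tilde H_t(\vartheta^*),\qquad \zeta_t=\tilde H_t(\vartheta_t)-\xi_t-\nabla\ell(\vartheta_t),\qquad \Delta_t=H_t(\vartheta_t)-\tilde H_t(\vartheta_t).
\]
Both $\xi_t$ and $\zeta_t$ have mean zero given $\mathcal F_{t-1}$. The coordinates of $x_m$ lie in $[-1,1]$. By Lemma \ref{lem:psi}, each coordinate of a summand of $\xi_t$ is bounded by $1+|\vartheta^{*T}x_m|$, and each coordinate of a summand of $\tilde H_t(\vartheta_t)-\xi_t$ by $|e_t^Tx_m|$. Apply Lemma \ref{lem:sum} given $\mathcal F_{t-1}$, with Theorem \ref{thm:conc} and $(n+1)/b_t\le2/t$. This gives the first two bounds in
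\begin{equation}\label{eq:noise}
\|\xi_t\|_{L^4}\le Mt^{-1/2},\qquad \|\zeta_t\|_{L^4}\le Mt^{-1/2}\|e_t\|_{L^4},\qquad \|\Delta_t\|_{L^4}\le Mt^{-2}.
\end{equation}
For the third, $\|\vartheta_t\|\le t$ implies that $H_t(\vartheta_t)$ and $\tilde H_t(\vartheta_t)$ have norm at most $3nt$. So $\|\Delta_t\|_{L^4}\le6nt\,\delta_t^{1/4}$, and we use $e^{-x}\le8!\,x^{-8}$.

\emph{Step 2 (The iterates).} Let $e_t'=e_t+\gamma_tH_t(\vartheta_t)$ be the error before projection, and put $u_t=\|e_t\|_{L^4}^2$. Let $1/a$ be the value of $M$ in Theorem \ref{thm:conc}. When $\gamma_t\le a$, the Hessian bounds give $\|e_t+\gamma_t\nabla\ell(\vartheta_t)\|\le(1-a\gamma_t)\|e_t\|$. By Lemma \ref{lem:four} and \eqref{eq:noise},
\[
\|e_t'-\gamma_t\Delta_t\|_{L^4}^2\le(1-a\gamma_t)^2u_t+Mt^{-5/3}(1+u_t).
\]
Using $(p+q)^2\le(1+a\gamma_t)p^2+(1+1/(a\gamma_t))q^2$ to add $\gamma_t\Delta_t$, we obtain
\[
\|e_t'\|_{L^4}^2\le(1-a\gamma_t)u_t+Mt^{-5/3}(1+u_t).
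\]
Choose an integer $t_0$, bounded by a quantity of the form $M$, such that for $t\ge t_0$ we have $\gamma_t\le a$, $t\ge2\|\vartheta^*\|$, $Mt^{-5/3}\le a\gamma_t/2$, and $4/(3t)\le a\gamma_t/4$. For such $t$ the ball of radius $t$ contains $\vartheta^*$, so
\begin{equation}\label{eq:rec}
u_{t+1}\le\|e_t'\|_{L^4}^2\le(1-a\gamma_t/2)u_t+Mt^{-5/3}.
\end{equation}
If $u_t\le M_1t^{-4/3}$ with $M_1\ge4M/a$, the right side of \eqref{eq:rec} is at most
\[
M_1t^{-4/3}(1-a\gamma_t/4)\le M_1(t+1)^{-4/3}.
\]
For $t\le t_0$ we have $\|e_t\|\le t_0+\|\vartheta^*\|$, and then \eqref{eq:decomp} and \eqref{eq:noise} bound $e_t'$. Induction therefore gives
\begin{equation}\label{eq:iter}
\|e_t\|_{L^4}+\|e_t'\|_{L^4}\le Mt^{-2/3},\qquad t\ge1 .
\end{equation}
Let $\rho_t=e_t'-e_{t+1}$ be the displacement caused by the projection. For $t\ge t_0$,
\[
\|\rho_t\|=(\|\vartheta^*+e_t'\|-t)_+\le(\|e_t'\|-t/2)_+\le\|e_t'\|^2/(2t).
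\]
For $t<t_0$ we use $\|\rho_t\|\le\|\vartheta^*\|+\|e_t'\|$. Hence $\|\rho_t\|_{L^2}\le Mt^{-7/3}$ for all $t$.

\emph{Step 3 (Averaging).} Put $r_t=\nabla\ell(\vartheta_t)+Je_t$. By Theorem \ref{thm:conc} and \eqref{eq:iter}, $\|r_t\|_{L^2}\le Mt^{-4/3}$. The recursion can be written as
\[
Je_t=\xi_t+\zeta_t+(e_t-e_{t+1})/\gamma_t+r_t+\Delta_t-\rho_t/\gamma_t .
\]
Multiply by $t$ and sum by parts. This gives
\begin{equation}\label{eq:avg}
W_TJ(\bar\vartheta_T-\vartheta^*)=\sum_{t=1}^Tt\xi_t+U_T,\qquad U_T=\sum_{t=1}^Tt(\zeta_t+v_t)-T^{4/3}e_{T+1},
\end{equation}
where $v_t=t^{-1}(t^{4/3}-(t-1)^{4/3})e_t+r_t+\Delta_t-\rho_t/\gamma_t$. We have $\|v_t\|_{L^2}\le Mt^{-4/3}$, and the $\zeta_t$ are martingale differences with $\|\zeta_t\|_{L^2}\le Mt^{-7/6}$. Therefore
\begin{equation}\label{eq:rem}
\|U_T\|_{L^2}\le MT^{2/3},\qquad U_T=o(T)\quad\text{a.s.}
\end{equation}
For the second claim, $\sum\zeta_t$ and $\sum v_t$ converge a.s., so Kronecker's lemma applies. Also $T^{1/3}e_{T+1}\to0$ a.s., because its fourth moments are summable by \eqref{eq:iter}.

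\emph{Step 4 (Proof of Theorem \ref{thm:as}).} Let $R=\left(\begin{smallmatrix}I&m\\0&-1\end{smallmatrix}\right)$. Then $x_m=R\chi$, $\theta^{(i)}=R^T\vartheta^*$, and $J=R\mathcal I_iR^T$. Put $N=nW_T$. For $k_T\le k<k_{T+1}$, \eqref{eq:avg} becomes
\begin{equation}\label{eq:lin}
\hat\theta_k^{(i)}-\theta^{(i)}=Z_T^{(i)}+\frac{R^TJ^{-1}U_T}{W_T},\qquad
Z_T^{(i)}=\frac{\mathcal I_i^{-1}}N\sum_{t=1}^T\sum_{l\in\mathcal B_t}\psi\big(y_i(\tilde S_l),\tilde S_{l+1,i}\big)\chi(\tilde S_l).
\end{equation}
The definition of $k_T$ gives $0\le k-N\le CnT^{3/2}$. Hence, with absolute constants,
\begin{equation}\label{eq:time}
1\le k/N\le1+CT^{-1/2},\qquad T^{-1}\le C\sqrt{n/k}.
\end{equation}

Stack the summands in \eqref{eq:lin} over $i$. They form a bounded martingale difference sequence, and each has covariance $\mathcal I$, because the bits of the next state are conditionally independent. Thus the stacked vector $Z_T$ has mean zero and covariance $\mathcal I^{-1}/N$.

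For a fixed network, the maximal Azuma inequality and the Borel--Cantelli lemma along powers of two give $Z_T=O(\sqrt{\log\log N/N})$ a.s. The sums over different batches are independent and have fourth moments $O(t^2)$. Since $\sum_{t\le T}t^2=o(N^2)$, Lyapunov's theorem gives $\sqrt NZ_T\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$. By \eqref{eq:rem} and \eqref{eq:time}, the remainder in \eqref{eq:lin} is $o(k^{-1/2})$ a.s. This proves Theorem \ref{thm:as}.

\emph{Step 5 (Proof of Theorem \ref{thm:rate}).} Here $C$ depends only on $K$. Multiplication by $R^T$ leaves the first $n$ coordinates unchanged. So $\mathcal I_i^{-1}=R^TJ^{-1}R$ and $J^{-1}$ have the same leading $n\times n$ block, for any center. Theorem \ref{thm:conc} with $m=\mu$ then gives $C^{-1}n^2\le V\le Cn^2$.

For the same reason, the remainder in \eqref{eq:lin} contributes at most $\|J^{-1}U_T\|/W_T$ to the error in row $i$ of $\hat A_k$. Use \eqref{eq:rem}, average over $\mathcal F_0$, and sum over the rows. The triangle inequality in $L^2$ gives
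\[
\Big|\big(E\|\hat A_k-A\|_F^2\big)^{1/2}-\sqrt{V/N}\Big|\le C\sqrt n\,T^{-4/3}.
\]
Divide by $\sqrt{V/k}\ge\sqrt n/(CT)$ and use \eqref{eq:time}. The left side of \eqref{eq:eff} is then at most $CT^{-1/3}\le C(n/k)^{1/6}$.

The $i$-th entry of $(\hat A_k-A)\mu-(\hat c_k-c)$ is $x_m(\mu)^T(\bar\vartheta_T-\vartheta^*)$, and $\|x_m(\mu)\|\le1+d$. By \eqref{eq:noise}, \eqref{eq:avg}, and \eqref{eq:rem}, its second moment is at most $CT^{-2}\le Cn/k$.

Finally, for $n\le k<k_1\le4n$ the estimates are zero, and both error bounds follow from R3. \hfill$\Box$

\section{Proof of the Lower Bounds in Theorem \ref{thm:minimax}}\label{app:lower}

We use Assouad's method \cite{tsybakov}. A uniformly random $\Sigma\in\{-1,1\}^{r\times q}$ satisfies $\|\Sigma\|\le C(\sqrt r+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{vershynin}. Hence there is an absolute constant $C_*\ge1$ such that $\PP\{\|\Sigma\|>C_*\sqrt q\}\le1/16$ whenever $r\le q$.

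\begin{lem}\label{lem:assouad}
There is an absolute constant $a_*>0$ with the following property. Let $r\le q$ and $0<\alpha\le1$. Consider networks indexed by $\Sigma\in\{-1,1\}^{r\times q}$, in which one block of $A$ equals $\alpha\Sigma$, the other entries are fixed, and $c=A\one/2$. Suppose that the network lies in $\mathcal C_n$ whenever $\|\Sigma\|\le C_*\sqrt q$. Suppose also that, for every $\Sigma$ and every row $i$ of the block,
\begin{equation}\label{eq:info}
\alpha^2\sum_{l=0}^{k-1}E_\Sigma\,e^{-y_i(S_l)^2/4}\le a_* .
\end{equation}
Then $\mathcal R_{n,k}\ge\alpha^2rq/(4n)$.
\end{lem}

\begin{proof}
Since $y(s)=A(s-\one/2)$, flipping one entry in row $i$ of the block changes $y_i(s)$ by $\pm\alpha$ and changes no other input. If $|y-y'|=\alpha$, the Kullback--Leibler divergence between Bernoulli laws with means $\Phi(y)$ and $\Phi(y')$ is at most
\[
\frac{(\Phi(y)-\Phi(y'))^2}{\Phi(y')\Phi(-y')}\le\frac{2\alpha^2\phi((|y|-1)_+)^2}{\phi(|y|+2)}\le C\alpha^2e^{-y^2/4}.
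\]
By the chain rule and \eqref{eq:info}, the divergence between the laws of the two trajectories is at most $1/2$ when $a_*$ is small. By Pinsker's inequality, their total variation distance is at most $1/2$.

Take any estimator of the block, and clip its entries to $[-\alpha,\alpha]$, which does not increase the loss. Since $(x-\alpha)^2+(x+\alpha)^2\ge2\alpha^2$, the risk for each entry, averaged over $\Sigma$, is at least $\alpha^2/2$. The total loss is at most $4\alpha^2rq$, so the matrices with $\|\Sigma\|>C_*\sqrt q$ contribute at most $\alpha^2rq/4$ to the average. Some network in $\mathcal C_n$ thus has risk at least $\alpha^2rq/4$.
\end{proof}

\emph{Part i).} Take $A=\alpha\Sigma$ with $r=q=n$ and $\alpha^2=\min\{1,a_*,\eta^2/C_*^2\}/k$. For $k\ge n$, the bound $\|\Sigma\|\le C_*\sqrt n$ implies $\|A\|\le\eta\le\beta$. Condition \eqref{eq:info} is immediate, and Lemma \ref{lem:assouad} gives $\mathcal R_{n,k}\ge n/(Ck)$.

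\emph{Part ii).} We build the situation of Example 2. By enlarging $C$ in the condition $2n\le k\le e^{n/C}$, we may assume that $n$ is large and that $(\log k)/n$ is small, in terms of $\beta$ and $\eta$. Put
\[
\delta=\min\{1,\eta,(\beta-\sqrt{2\pi})/3\},\qquad \beta_1=\sqrt{2\pi}+\delta,\qquad F(\omega)=2\Phi(\beta_1\omega/2)-1 .
\]
Since $F'(0)>1$, there is $\omega_*\in(0,1)$ such that $F(\omega)>\omega$ on $(0,\omega_*]$ and $F(\omega_*)\le1/2$. Let
\[
q=\lfloor n/3\rfloor,\qquad r=\Big\lfloor\frac{\delta^2\omega_*^2q}{64\log(k/n)}\Big\rfloor,\qquad \alpha^2=\frac1n\min\Big\{\frac{a_*}5,\frac{\delta^2}{C_*^2}\Big\}.
\]
Then $1\le r\le q$. Choose disjoint sets of agents $\mathcal U,\mathcal V,\mathcal W$ of sizes $q,q,r$. Set
\[
A_{\mathcal U\mathcal U}=-\frac{\beta_1}q\one\one^T,\qquad A_{\mathcal W\mathcal U}=\frac\delta{\sqrt{qr}}\one\one^T,\qquad A_{\mathcal W\mathcal V}=\alpha\Sigma,
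\]
let all other entries be zero, and put $c=A\one/2$. If $\|\Sigma\|\le C_*\sqrt q$, then $\|A\|\le\beta_1+2\delta\le\beta$. The nonzero columns have norms $\sqrt{(\beta_1^2+\delta^2)/q}$ and $\alpha\sqrt r$, both at most $\eta$. So the network lies in $\mathcal C_n$.

We first show that the group $\mathcal U$ is rarely balanced. Let $\omega_l=q^{-1}\sum_{j\in\mathcal U}(2S_{l,j}-1)$. Given the past, $\omega_{l+1}$ is the average of $q$ independent signs with mean $-F(\omega_l)$. While $|\omega_l|<\omega_*$, the conditional mean of $\omega_{l+1}^2-\omega_l^2$ is
\[
F(\omega_l)^2-\omega_l^2+\frac{1-F(\omega_l)^2}q\ge\frac3{4q}.
\]
By optional stopping, the first time $\tau$ with $|\omega_\tau|\ge\omega_*$ satisfies $E\tau\le4q/3$. If $|\omega_l|\ge\omega_*$, Hoeffding's inequality shows that $|\omega_{l+1}|<\omega_*$ has conditional probability at most $e^{-\nu q}$, where $\nu=(F(\omega_*)-\omega_*)^2/2$. Since we may assume $k\le e^{\nu q/2}$,
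\begin{equation}\label{eq:bal}
\sum_{l=0}^{k-1}\PP\{|\omega_l|<\omega_*\}\le E\tau+k^2e^{-\nu q}\le n .
\end{equation}

For $i\in\mathcal W$ we have
\[
y_i(S_l)=\frac\delta2\sqrt{q/r}\,\omega_l+X_l,\qquad X_l=\alpha\sum_{j\in\mathcal V}\Sigma_{ij}(S_{l,j}-1/2).
\]
Put $L=(\delta\omega_*/2)\sqrt{q/r}$, so that $L^2/16\ge\log(k/n)$. For $l\ge1$ the bits in $\mathcal V$ are independent and fair. Since $q\alpha^2\le1$, Hoeffding's inequality gives $\PP\{|X_l|>L/2\}\le2e^{-L^2/2}$. If $|\omega_l|\ge\omega_*$ and $|X_l|\le L/2$, then $|y_i(S_l)|\ge L/2$. Together with \eqref{eq:bal}, this gives
\[
\sum_{l=0}^{k-1}E_\Sigma\,e^{-y_i(S_l)^2/4}\le1+n+3ke^{-L^2/16}\le5n .
\]
So \eqref{eq:info} holds, and Lemma \ref{lem:assouad} yields $\mathcal R_{n,k}\ge\alpha^2rq/(4n)\ge1/(C\log(k/n))$. \hfill$\Box$

\section{Proof of the Upper Bound in Theorem \ref{thm:minimax} ii)}\label{app:upper}

This argument uses no mixing. It rests on the fact that, in every state, most agents receive a moderate input. Constants depend only on $\beta$ and $\varepsilon$.

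\emph{Step 1 (The recursion).} Summing \eqref{eq:mean} over $i$ gives $\|A\mu-c\|^2\le(1+\beta^2)n/\varepsilon$. So $\Theta^*=(A\ c)$ belongs to the convex set
\[
\mathcal K=\Big\{(A'\ c'):\ \|A'\|\le\beta,\ \|c'\|\le\big(\beta+\sqrt{(1+\beta^2)/\varepsilon}\big)\sqrt n\Big\}.
\]
Moreover,
\begin{equation}\label{eq:energy}
\|\Theta\|_F^2\le Cn,\qquad \|\Theta\chi(p)\|^2\le Cn\qquad\text{for all }\Theta\in\mathcal K,\ p\in[0,1]^n .
\end{equation}
Let $N=\lfloor k/2\rfloor$, $\gamma=(nN)^{-1/2}$, and $\Theta_0=0$. We apply the projected online gradient method \cite{zinkevich} to every second transition:
\[
\Theta_{l+1}=\Pi_{\mathcal K}\big(\Theta_l+\gamma\Psi_l\chi(S_{2l+1})^T\big),\qquad \Psi_{l,i}=\psi\big((\Theta_l\chi(S_{2l+1}))_i,S_{2l+2,i}\big),\qquad 0\le l<N .
\]
Here $\Pi_{\mathcal K}$ is the projection in Frobenius norm. The estimate $\hat A$ consists of the first $n$ columns of $N^{-1}\sum_{l<N}\Theta_l$. Note that $\Theta_l$ is a function of $S_0,\dots,S_{2l}$.

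Put $X_l=(\Theta_l-\Theta^*)\chi(S_{2l+1})$ and $Q_l=\sum_i\Phi(-|y_i(S_{2l+1})|)X_{l,i}^2$. Lemma \ref{lem:psi} gives $E\{\Psi_l^TX_l\}\le-gEQ_l$. With \eqref{eq:energy}, it also gives $\|\Psi_l\|^2\le Cn$. Hence
\[
E\|\Theta_{l+1}-\Theta^*\|_F^2\le E\|\Theta_l-\Theta^*\|_F^2-2g\gamma EQ_l+C\gamma^2n^2 .
\]
Summing over $l$, we obtain
\begin{equation}\label{eq:regret}
\frac1N\sum_{l<N}EQ_l\le Cn\sqrt{n/k}.
\end{equation}

\emph{Step 2 (Excitation of most entries).} Fix $l$ and $L\ge1$. Let $B$ consist of the first $n$ columns of $\Theta_l-\Theta^*$. Put $\mathcal J=\{j:|y_j(S_{2l})|\le L\}$. Let $E'$ denote expectation given $S_0,\dots,S_{2l}$ and the bits $S_{2l+1,j}$ with $j\notin\mathcal J$. Under $E'$, the remaining bits of $S_{2l+1}$ are independent, with variances $v_j\ge v:=\Phi(L)\Phi(-L)$. Put $p=E'S_{2l+1}$ and $\mathcal J'=\{i:|y_i(p)|\le L\}$. By \eqref{eq:energy}, each of $\mathcal J$ and $\mathcal J'$ omits at most $Cn/L^2$ indices.

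Fix $i\in\mathcal J'$, and write $X=X_{l,i}$. Its conditional variance is $\sigma^2=\sum_{j\in\mathcal J}B_{ij}^2v_j$. Since $v\le1/4$,
\[
E'(X-E'X)^4\le3\sigma^4+\sum_{j\in\mathcal J}B_{ij}^4v_j\le2\sigma^4/v .
\]
It follows that $E'X^4\le16(E'X^2)^2/v$.

Let $u=\beta\sqrt{\log(128/v)/2}$, so that $u\le CL$. Since $\|A_i\|\le\beta$, Hoeffding's inequality shows that the event $|y_i(S_{2l+1})-y_i(p)|>u$ has conditional probability at most $v/64$. By the Cauchy--Schwarz inequality, this event carries at most half of $E'X^2$. Therefore, for a constant $C_1$,
\[
E'\{\Phi(-|y_i(S_{2l+1})|)X^2\}\ge\tfrac12\Phi(-L-u)\,\sigma^2\ge e^{-C_1L^2}\sum_{j\in\mathcal J}B_{ij}^2 .
\]
Every row and every column of $B$ has norm at most $2\beta$. Summing over $i\in\mathcal J'$ thus gives
\begin{equation}\label{eq:most}
E'Q_l\ge e^{-C_1L^2}\big(\|B\|_F^2-Cn/L^2\big).
\end{equation}

\emph{Step 3 (Choice of $L$).} By convexity, \eqref{eq:regret}, and \eqref{eq:most},
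\[
\frac1nE\|\hat A-A\|_F^2\le\frac C{L^2}+Ce^{C_1L^2}\sqrt{n/k}.
\]
If $\log(k/n)\ge4C_1$, take $L^2=\log(k/n)/(4C_1)$. The right side is then at most $C/\log(k/n)$. Otherwise the trivial bound $4\beta^2$ suffices. \hfill$\Box$

\end{document}
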